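\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\dd}{\mathrm{d}}

\title{Landscape analysis for shallow neural networks:\\
A dichotomy among smooth activations for\\ scalar input and affine target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

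\begin{document}
\maketitle

\begin{abstract}
We study the squared loss of fully trainable networks with one hidden layer, scalar input, and a non-constant affine target. Our first main result classifies all critical points when the activation is the distribution function of a Gaussian or Student law (such as erf and arctan) or, if the law has a mean, a primitive of that function (such as squareplus). For every width and every input distribution that has all moments and is not a point mass, a critical point either has zero loss or is a strict saddle at which all inner and outer weights vanish. For the distribution functions the same is true if the target is a non-constant single neuron. With standard Gaussian inputs, non-global local minimizers remain absent in every input dimension. Our second main result shows that the classification fails for tanh, the logistic function, softplus, SiLU, and GELU. For each of them and each non-constant affine target there is a smooth positive input density on a prescribed compact interval for which non-global local minimizers exist at every sufficiently large width. Both results rest on counting sign changes of the residual. The first uses a maximum principle in the location--scale plane. For tanh and softplus the second uses a zero of the Dirichlet eta function.
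\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks are trained by applying gradient methods to non-convex loss functions. A list of the critical points of the loss tells us where such methods can come to rest. Complete lists are rare, and the natural first test is an affine target function, which a single hidden neuron can already approximate arbitrarily well. A non-global local minimizer in this problem cannot be blamed on a lack of expressive power.

For scalar input with uniform distribution, Cheridito, Jentzen, and Rossmannek \cite{CJR} classified the critical points for the ReLU, leaky ReLU, and quadratic activations. Ibragimov, Mukhammadiev, and Salimova \cite{IMS} did so for the cubic activation and found non-global local minimizers at every width. Both works exploit the (piecewise) polynomial form of the activation. They leave open what happens for smooth non-polynomial activations, where the critical point equations are transcendental. The underlying question, raised at the start of \cite{IMS}, is how the activation shapes the landscape.

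For smooth activations, non-global local minimizers have been constructed with labels or data chosen for the purpose \cite{FA,YSJ,PS,DLS}. In particular, Ding, Li, and Sun \cite{DLS} obtain them for wide logistic networks with scalar input and a set of labels of positive measure. Results in the opposite direction typically concern networks whose width reaches the sample size or the dimension of a polynomial space \cite{VBB,ABKPT}, or one-neuron students with Gaussian inputs \cite{SBGB}. Recently, Zimmermann et al.\ \cite{ZGBL} excluded non-global local minimizers with non-negative outer weights for ReLU networks with a skip connection, Gaussian inputs, and positive planar teachers. For smooth activations it is also known that the infimum is often not attained, and that gradient flows started at small loss then diverge \cite{GJL,KGDJ}.

In this work we show that the answer depends on the activation in a way that its graph does not reveal. For erf, arctan, and squareplus there is no non-trivial suboptimal critical point, whatever the width and the input distribution. For their look-alikes tanh and softplus, and for SiLU and GELU, non-global local minimizers exist for a suitable input distribution, and no increase of the width removes them.

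\subsection{First main result: Classification of critical points for Gaussian and Student activations}

For a width $h\in\N$ and a parameter $\theta=(w,b,v,c)\in\R^h\times\R^h\times\R^h\times\R$ consider
\begin{equation}\label{eq:loss}
\cN^\theta(x)=c+\sum_{i=1}^h v_i\,\sigma(w_ix+b_i),\qquad
\cL(\theta)=\int_\R\bigl(\cN^\theta(x)-f(x)\bigr)^2\,\mu(\dd x).
\end{equation}
For $\kappa\in(0,1)$ let $\phi_\kappa$ be the probability density proportional to $(1+\kappa z^2)^{-1/(2\kappa)}$, and let $\phi_0$ be the standard normal density. Up to scale these are all Student densities and their Gaussian limit. Put
\[
F_\kappa(z)=\int_{-\infty}^z\phi_\kappa\quad(0\le\kappa<1),\qquad
G_\kappa(z)=\int_{-\infty}^zF_\kappa\quad(0\le\kappa<\tfrac12).
\]
Rescaling the argument and applying an affine map to the value of $\sigma$ amounts to a linear change of parameters. Up to such changes, $F_0$ is erf, $F_{1/2}$ is arctan, $F_{1/3}$ is $z/\sqrt{1+z^2}$, $G_0$ is the Gaussian smoothing of the ReLU, and $G_{1/3}$ is the squareplus function $(z+\sqrt{z^2+4})/2$ of \cite{Barron}.

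\begin{theorem}\label{thm:A}
Let $h\in\N$, let $\mu$ be a Borel probability measure on $\R$ that has finite moments of all orders and is not a point mass, and assume one of the following:
\begin{enumerate}[label=\textnormal{(\Alph*)}]
\item $\sigma=F_\kappa$ with $\kappa\in[0,1)$, and $f$ is non-constant and either affine or a single neuron $c_0+v_0\sigma(w_0x+b_0)$;
\item $\sigma=G_\kappa$ with $\kappa\in[0,\frac12)$, and $f$ is non-constant and affine.
\end{enumerate}
Then $\inf\cL=0$ and the following statements hold.
\begin{enumerate}
\item $\nabla\cL(\theta)=0$ if and only if either $\cL(\theta)=0$, or $w=v=0$ and $c=\int f\,\dd\mu$.
\item Every critical point of the second kind is a strict saddle. In particular, every local minimizer is global.
\end{enumerate}
\end{theorem}

The theorem covers the uniform distribution, the Gaussian distribution, and every data set with at least two distinct inputs. It has consequences in higher dimension and for the training dynamics.

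\begin{corollary}\label{cor:A}
Assume the hypotheses of Theorem~\ref{thm:A}.
\begin{enumerate}
\item Let $d\ge2$, let $X\sim\mu$, and let $Y$ be an independent standard normal vector in $\R^{d-1}$. Then every local minimizer of
\[
\cL_d(w,u,b,v,c)=\E\Bigl[\Bigl(c+\sum_{i=1}^hv_i\,\sigma\bigl(w_iX+\langle u_i,Y\rangle+b_i\bigr)-f(X)\Bigr)^2\Bigr]
\]
has zero loss.
\item Let $\mu$ have compact support. For Lebesgue-almost every initial value, the gradient flow of $\cL$ either converges to a point of zero loss or diverges to infinity. If in addition $\sigma=F_\kappa$, $f$ is affine, and the support is infinite, it diverges for almost every initial value.
\end{enumerate}
\end{corollary}

By rotation invariance, item (i) applies to standard Gaussian inputs in $\R^d$ and a target as in (A) or (B) along any direction. Item (ii) needs no smallness of the initial loss. We do not prove that the loss tends to zero along the divergent trajectories.

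\subsection{Second main result: Non-global local minima for tanh, softplus, SiLU, and GELU}

The logistic function $(1+e^{-z})^{-1}$ is equivalent to tanh in the above sense. Softplus is $\log(1+e^z)$, SiLU is $z(1+e^{-z})^{-1}$, and GELU is $zF_0(z)$.

\begin{theorem}\label{thm:B}
Let $\sigma$ be the logistic function, softplus, SiLU, or GELU, and let $f$ be non-constant and affine. For the logistic function $f$ may also be a non-constant single neuron. Let $I$ be a compact interval of positive length. Then there exist $h_0\in\N$ and a probability measure $\mu$ on $I$ with a smooth strictly positive density such that for every $h\ge h_0$
\begin{enumerate}
\item $\cL$ has a local minimizer $\theta$ with $\cL(\theta)>0=\inf\cL$ and $v_iw_i\neq0$ for all $i$, whose Hessian is positive definite if $h=h_0$, and
\item for a non-empty open set of initial values the gradient flow is bounded and its loss is bounded away from zero.
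\end{enumerate}
The same holds for the uniform distribution on a suitable set of $3h_0+4$ points of $I$.
\end{theorem}

Unlike in \cite{YSJ,PS,DLS}, the labels here are prescribed, noiseless, and affine or given by one neuron. The input distribution is constructed, and we do not decide whether it can be taken uniform on $I$. For SiLU and GELU the proof gives $h_0=16$.

Both theorems come from counting sign changes of the residual $\cN^\theta-f$. For $\sigma=F_\kappa$, criticality with $k\ge1$ distinct neurons and positive loss forces at least $2k+2$ sign changes, while $k$ neurons can produce at most $2k+1$. For the activations of Theorem~\ref{thm:B}, a network of large width $k$ can change sign more than $3k+1$ times, which is more than its number of parameters. Data placed near these zeros trap the network.

\subsection{Structure of the article}

Section~\ref{sec:setting} fixes the setting and records the derivatives of the loss. Section~\ref{sec:osc} proves two oscillation estimates for Gaussian and Student kernels. Section~\ref{sec:class} combines them to prove Theorem~\ref{thm:A} and Corollary~\ref{cor:A}. Section~\ref{sec:spurious}, which does not depend on Sections~\ref{sec:osc} and~\ref{sec:class}, proves Theorem~\ref{thm:B}.

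\subsection{Notations employed throughout the article}

A critical point is a \emph{strict saddle} if the Hessian there has a positive and a negative eigenvalue. We write $\HH=\R\times(0,\infty)$.

For $g\colon\R\to\R$ and $A\subseteq\R$, the number of sign changes $S(g;A)$ is the supremum of all $n\ge0$ for which there are $x_0<\dots<x_n$ in $A$ with $g(x_{j-1})g(x_j)<0$ for $1\le j\le n$. We put $S(g)=S(g;\R)$. The mean value theorem gives $S(g)\le S(g')+1$ for differentiable $g$. A bound $S(g)\le n$ is preserved under pointwise limits.

As in \cite{IMS}, the $i$th neuron is \emph{active} if $w_i\ne0$ and \emph{visible} if $v_i\neq0$. An active neuron has the \emph{pivot} $t_i=-b_i/w_i$. We call $s_i=1/|w_i|$ its \emph{scale} and $(t_i,s_i)\in\HH$ its \emph{position}. The \emph{effective width} $k(\theta)$ is the number of distinct positions of active visible neurons.

\section{Explicit derivatives of the loss function}\label{sec:setting}

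This section introduces the common framework of both main results and expresses the gradient through one function of two variables.

\begin{setting}[Shallow networks]\label{set}
Let $h\in\N$, let $\sigma\in C^\infty(\R)$ have bounded derivatives of all positive orders, let $\mu$ be a Borel probability measure on $\R$ with finite moments of all orders, let $f\colon\R\to\R$ be square integrable with respect to $\mu$, and let $\cN^\theta$ and $\cL$ be given by \eqref{eq:loss}. For a given $\theta$ put
\[
r=\cN^\theta-f,\qquad \ell(\dd x)=r(x)\,\mu(\dd x),\qquad V(\omega,\beta)=\int\sigma(\omega x+\beta)\,\ell(\dd x).
\]
\end{setting}

\begin{lemma}[Derivatives and infimum]\label{lem:grad}
Assume Setting~\ref{set}. Then $\cL$ is smooth, and
\begin{gather}
\partial_c\cL=2\ell(\R),\qquad\partial_{v_i}\cL=2V(w_i,b_i),\qquad\nabla_{(w_i,b_i)}\cL=2v_i\nabla V(w_i,b_i),\label{eq:grad}\\
\nabla^2\cL=2\int\nabla_\theta\cN^\theta\,(\nabla_\theta\cN^\theta)^{\top}\dd\mu+2\int\nabla_\theta^2\cN^\theta\,\dd\ell.\label{eq:hess}
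\end{gather}
If $f$ is a single neuron, or if $f$ is affine and $\sigma'(0)\ne0$, then $\inf\cL=0$.
\end{lemma}

\begin{proof}
The formulas follow by differentiating under the integral. A single neuron is represented exactly. For affine $f$ it suffices to note that $(\sigma(\varepsilon x)-\sigma(0))/(\varepsilon\sigma'(0))\to x$ in $L^2(\mu)$ as $\varepsilon\to0$, by dominated convergence.
\end{proof}

All activations in Theorems~\ref{thm:A} and~\ref{thm:B} fit Setting~\ref{set}, are real-analytic, and satisfy $\sigma'(0)\neq0$.

\section{Oscillation estimates for Gaussian and Student kernels}\label{sec:osc}

Lemma~\ref{lem:upper} bounds the number of sign changes that $k$ kernels can produce. Lemma~\ref{lem:lower} bounds from below the number of sign changes that $k$ critical points require. Both combine a maximum principle with the topology of the plane.

\subsection{An upper bound for the number of sign changes}

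For $\kappa=\frac12$ the next lemma is a count of degrees, and for $\kappa=0$ it is due to Kalai, Moitra, and Valiant \cite{KMV}. We give a proof for all $\kappa$ that uses Weinstein's axially symmetric potentials \cite{Wei}.

\begin{lemma}[Sums of kernels]\label{lem:upper}
Let $\kappa\in[0,1)$, $k\in\N$, $a_i\in\R$, and $(t_i,s_i)\in\HH$. Then $g(x)=\sum_{i=1}^ka_i\phi_\kappa((x-t_i)/s_i)$ satisfies $S(g)\le2k-2$, and $S(g-a)\le2k$ for every $a\in\R$.
\end{lemma}

\begin{proof}
A constant is a pointwise limit of multiples of $\phi_\kappa(x/s)$ as $s\to\infty$, so the second claim follows from the first. Likewise the case $\kappa=0$ follows by letting $\kappa\to0$.

Let $\kappa>0$ and $\alpha=1/(2\kappa)$. After merging equal terms and dropping zero terms we may write $g(x)=\sum_{i=1}^k a_i((x-t_i)^2+\varrho_i^2)^{-\alpha}$ with new coefficients $a_i\ne0$ and distinct \emph{poles} $(t_i,\varrho_i)\in\HH$. Put
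\[
Q_i=(t-t_i)^2+s^2+\varrho_i^2-2s\varrho_i\cos\vartheta,\qquad
H(t,s)=\sum_{i=1}^ka_i\int_0^\pi Q_i^{-\alpha}\sin^{2\alpha-1}\vartheta\,\dd\vartheta .
\]
The function $H$ is even in $s$, is smooth away from the points $(t_i,\pm\varrho_i)$, and tends to zero at infinity. Its restriction to $s=0$ is a positive multiple of $g$. At the $i$th pole it tends to $\operatorname{sign}(a_i)\infty$ by Fatou's lemma. Direct differentiation gives
\[
\Bigl(\partial_t^2+\partial_s^2+\frac{2\alpha}{s}\partial_s\Bigr)Q_i^{-\alpha}
=-\frac{\partial_\vartheta\bigl(\sin^{2\alpha-1}\vartheta\;\partial_\vartheta Q_i^{-\alpha}\bigr)}{s^2\sin^{2\alpha-1}\vartheta}.
\]
Hence $H_{tt}+H_{ss}+\frac{2\alpha}sH_s=0$ away from the poles, which on $s=0$ reads $H_{tt}+(1+2\alpha)H_{ss}=0$. It follows that for $\varepsilon>0$ the function $H+\varepsilon t^2$ has no local maximum away from the poles, also on $s=0$.

Regard $H$ as a continuous map $\overline\HH\to[-\infty,\infty]$ and let $C$ be a component of $\{H>0\}$. Suppose that $C$ contains no pole, and let $2\delta$ be a value of $H$ on $C$. The set $C\cap\{H\ge\delta\}$ is compact. For small $\varepsilon$ the maximum of $H+\varepsilon t^2$ over this set is attained where $H>\delta$, which is impossible. The same argument applies to $-H$. So $\{H\ne0\}$ has at most $k$ components.

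Let $g$ alternate in sign at $x_0<\dots<x_n$, and label $x_j$ by the component that contains $(x_j,0)$. Consecutive labels differ. Moreover, the word of labels contains no subsequence $ABAB$ with $A\ne B$, because two paths in $\overline\HH$ joining interlaced boundary points must meet. Such a word on at most $k$ letters has length at most $2k-1$ \cite{DS}. Thus $n\le2k-2$.
\end{proof}

\subsection{A lower bound in terms of critical points}

The next lemma follows the classical idea of counting interior critical points or multiple zeros by boundary oscillations; see Alessandrini \cite{Ale} for elliptic and Angenent \cite{Ang} for parabolic equations. We need a version that tracks critical values and allows discontinuous boundary data.

\begin{lemma}[Critical points force oscillation]\label{lem:lower}
Let $\kappa\in[0,1)$, let $\nu\ne0$ be a finite signed Borel measure on $\R$, and put
\[
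R(y)=\nu((-\infty,y]),\qquad U(t,s)=\int F_\kappa\Bigl(\frac{t-x}s\Bigr)\nu(\dd x)\quad\text{for }(t,s)\in\HH.
\]
Assume that $U$ has $k\ge1$ distinct critical points at which $U\ge0$. Then there are $y_0<y_1<\dots<y_{2k}$ such that $R(y_{2j})>0$ for all $j$ and
\[
R(y_0)>R(y_1)<R(y_2)>\dots>R(y_{2k-1})<R(y_{2k}).
\]
\end{lemma}

\begin{proof}
Write $F=F_\kappa$ and $\phi=\phi_\kappa$. For small $\varepsilon>0$ the function $F$ is holomorphic and bounded on $\{|\operatorname{Im}z|<\varepsilon(1+|\operatorname{Re}z|)\}$, so $U$ is real-analytic. The identity $(1+\kappa z^2)\phi'=-z\phi$ gives
\begin{equation}\label{eq:pde}
U_{tt}+\kappa U_{ss}=\frac{1-2\kappa}{s}\,U_s .
\end{equation}
Considering $\pm U+\varepsilon t^2$ we obtain the maximum principle: on the closure of a relatively compact open subset of $\HH$, the function $U$ attains its maximum and its minimum on the boundary.

Dominated convergence, together with $\phi(z)=O(1/|z|)$ for the second line, gives
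\begin{align}
U(t,s)&=R(t_0-)+\nu(\{t_0\})\,F\bigl(\tfrac{t-t_0}{s}\bigr)+o(1)&&\text{as }(t,s)\to(t_0,0),\label{eq:bd1}\\
U(t,s)&=\nu(\R)\,F\bigl(\tfrac ts\bigr)+o(1)&&\text{as }|(t,s)|\to\infty.\label{eq:bd2}
\end{align}
In particular $U$ has boundary value $R$ at every continuity point of $R$. Since $\nu\neq0$ and $R(-\infty)=0$, the function $U$ is not constant.

By a \emph{cap} we mean a component of $\{U>c\}$ for some $c\ge0$, and we call $c$ its level.

\emph{Step 1: Every cap has a foot.} A \emph{foot} of a cap $C$ of level $c$ is a continuity point $y$ of $R$ such that $R(y)>c$ and $C$ contains all points of $\HH$ near $(y,0)$. Choose $c'$ with $c<c'<\sup_CU$. By the maximum principle, $C\cap\{U>c'\}$ is not relatively compact in $\HH$. So it contains a sequence $(p_m)$ that tends to a point $(t_0,0)$ or to infinity. In the latter case put $t_0=0$.

Consider the semicircle about $(t_0,0)$ through $p_m$. After moving $p_m$ slightly, both of its ends are continuity points of $R$. The main terms in \eqref{eq:bd1} and \eqref{eq:bd2} are monotone along it. For large $m$, therefore, $U>(c+c')/2$ on one of the two arcs from $p_m$ to the axis. The end of this arc is a foot.

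\emph{Step 2: Every critical point is a topological saddle.} Let $p=(t_0,s_0)$ be a critical point. We claim that four short arcs issue from $p$ on which, in cyclic order, $U-U(p)$ is positive, negative, positive, and negative.

If $\kappa>0$, the first non-zero homogeneous Taylor polynomial $P$ of $U-U(p)$ has degree $m\ge2$ and satisfies $P_{tt}+\kappa P_{ss}=0$. It thus has $2m$ sectors of alternating sign, and we take segments in four consecutive sectors.

If $\kappa=0$, then in the variable $\tau=s^2$ equation \eqref{eq:pde} becomes $U_\tau=\frac12U_{tt}$. The order $m$ of vanishing of $U(\cdot,s_0)-U(p)$ at $t_0$ is finite, since otherwise $U$ would be constant. We have $m\ge3$ because $U_t(p)=0$ and $U_{tt}(p)=2U_\tau(p)=0$. Taylor expansion at the point $t=t_0+\varepsilon\xi$, $\tau=s_0^2-\varepsilon^2$ gives
\[
U-U(p)=\frac{\partial_t^mU(p)}{m!}\,\varepsilon^m\mathrm{He}_m(\xi)+O(\varepsilon^{m+1}).
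\]
The Hermite polynomial $\mathrm{He}_m$ has $m\ge3$ simple real zeros. Four values of $\xi$ at which it alternates in sign provide the arcs.

\emph{Step 3: There are $k+1$ pairwise disjoint caps.} Let $C$ be a cap or all of $\HH$, and let it contain exactly $m$ of the $k$ given points. We show by induction on $m$ that $C$ contains $m+1$ disjoint caps. For $m=0$ we take $C$ itself. Otherwise let $c\ge0$ be the least value of $U$ at these $m$ points, and let $m_0\ge1$ of them have this value.

Form a multigraph whose vertices are the components of $\{U>c\}$ inside $C$. Each of the $m_0$ points gives an edge, which joins the components containing its two positive arcs. Suppose that this graph has a cycle, possibly a loop. Then there is a Jordan curve in $\{U\ge c\}$ that passes through one of the points along its two positive arcs. The two negative arcs at that point lie on different sides of the curve. So $U<c$ somewhere inside the curve, contrary to the maximum principle.

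The graph is therefore acyclic, and its edges meet at least $m_0+1$ vertices. Add to these the components that contain the remaining $m-m_0$ points, and apply the induction hypothesis to each component so obtained. This yields at least $(m-m_0)+(m_0+1)$ disjoint caps.

\emph{Step 4: Conclusion.} Choose a foot for each of the $k+1$ disjoint caps. The feet are distinct. Call them $y_0<y_2<\dots<y_{2k}$, so that $R(y_{2j})>0$. Let $y<y'$ be consecutive feet, let $c$ be the smaller of the levels of their caps, and let $M=\min\{R(y),R(y')\}>c$.

Suppose that $R\ge M$ on $[y,y']$. Then $R\ge(M+c)/2$ on a slightly larger interval. Since $U(t,s)=\int R(t-sz)\phi(z)\,\dd z$, we get $U>c$ on $[y,y']\times\{s\}$ for small $s$. The cap of level $c$ then contains this segment and meets the other cap, a contradiction. Hence $R<M$ at some point of $(y,y')$. These points are $y_1,y_3,\dots,y_{2k-1}$.
\end{proof}

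\section{Classification of critical points for Gaussian and Student activations}\label{sec:class}

We first derive from Lemma~\ref{lem:lower} an alternation property of critical points that holds for every target. Comparing it with Lemma~\ref{lem:upper} gives Theorem~\ref{thm:A}. Comparisons of this kind are familiar from approximation by one-parameter totally positive families \cite{Bra}. Here each neuron has two nonlinear parameters.

\subsection{Alternation of the residual at critical points}

\begin{proposition}[Alternation]\label{prop:alt}
Assume Setting~\ref{set}, let $\theta$ satisfy $\nabla\cL(\theta)=0$, $\cL(\theta)>0$, and $k=k(\theta)\ge1$, and let $A$ be a Borel set with $\mu(A)=1$. Then
\begin{enumerate}
\item $S(r;A)\ge2k+2$ if $\sigma=F_\kappa$ with $\kappa\in[0,1)$, and
\item $S(r;A)\ge2k+1$ if $\sigma=G_\kappa$ with $\kappa\in[0,\frac12)$.
\end{enumerate}
\end{proposition}

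\begin{proof}
The measure $\ell$ is non-zero and has a finite first absolute moment. By \eqref{eq:grad} we have $\ell(\R)=0$, and both $V$ and $\nabla V$ vanish at $(w_i,b_i)$ for every active visible neuron. On each of the half-planes $\omega>0$ and $\omega<0$ we use the coordinates $t=-\beta/\omega$ and $s=1/|\omega|$.

(i) Let $U$ and $R$ be as in Lemma~\ref{lem:lower} for $\nu=\ell$. Since $F_\kappa(-z)=1-F_\kappa(z)$, we have $V=U$ for $\omega<0$ and $V=-U$ for $\omega>0$. So the $k$ positions are critical points of $U$ with value $0$. Lemma~\ref{lem:lower} and $R(\pm\infty)=0$ show that $\ell$ has masses of alternating sign on the $2k+2$ intervals
\[
(-\infty,y_0],\ (y_0,y_1],\ \dots,\ (y_{2k-1},y_{2k}],\ (y_{2k},\infty).
\]
Hence $r$ alternates at $2k+2$ points of $A$, starting with a positive value. The same argument for $-\ell$ gives $2k+2$ points starting with a negative value. Put the smaller of the two starting points in front of the other sequence. This gives $2k+3$ points of alternation.

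(ii) The function $\rho(y)=\ell((-\infty,y])$ is integrable, because $\ell(\R)=0$ and $\ell$ has a first moment. Let $U$ be as in Lemma~\ref{lem:lower} for the non-zero measure $\nu=\rho\,\dd y$, and put $\lambda=-\int x\,\ell(\dd x)$. Fubini's theorem gives
\[
U(t,s)=\int s\,G_\kappa\Bigl(\frac{t-x}s\Bigr)\ell(\dd x).
\]
Since $G_\kappa(z)-G_\kappa(-z)=z$, we have $sV=U$ for $\omega<0$ and $sV=U-\lambda$ for $\omega>0$. So the $k$ positions are critical points of $U$ with values in $\{0,\lambda\}$. Replacing $\ell$ by $-\ell$ if necessary, we may assume $\lambda\ge0$.

By Lemma~\ref{lem:lower}, $\nu$ has masses of alternating sign on $2k+1$ consecutive intervals. Hence $\rho$ alternates at $2k+1$ points. As $\rho(\pm\infty)=0$, the measure $\ell$ has masses of alternating sign on the $2k+2$ intervals into which these points divide $\R$.
\end{proof}

\begin{remark}
Let $\sigma=F_\kappa$ and let $\mu$ be carried by $n$ points with arbitrary labels. By Proposition~\ref{prop:alt}, every critical point with $k(\theta)\ge\max\{1,\frac n2-1\}$ has zero loss.
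\end{remark}

\subsection{Complete classification of critical points}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Lemma~\ref{lem:grad} shows that $\inf\cL=0$ and that the points listed in (i) are critical. Conversely, let $\theta$ be critical with $\cL(\theta)>0$, and suppose that $k=k(\theta)\ge1$.

In case (A), $(\cN^\theta)'$ is a combination of $k$ kernels $\phi_\kappa((x-t_i)/s_i)$, and $f'$ is a constant or a multiple of one further kernel. Lemma~\ref{lem:upper} gives $S(r')\le2k$ and thus $S(r)\le2k+1$. In case (B), $r''$ is a combination of $k$ kernels, so $S(r)\le2k$. Both bounds contradict Proposition~\ref{prop:alt}.

Therefore $v_iw_i=0$ for all $i$, and $\cN^\theta$ is constant. As $\ell(\R)=0$, the constant is $\int f\,\dd\mu$. The target is strictly monotone and $\mu$ is not a point mass. So for every strictly monotone $g\in L^2(\mu)$,
\begin{equation}\label{eq:cov}
\int g\,\dd\ell=-\frac12\iint\bigl(g(x)-g(y)\bigr)\bigl(f(x)-f(y)\bigr)\mu(\dd x)\mu(\dd y)\ne0.
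\end{equation}
Since $\sigma'>0$, the equation $V(w_i,b_i)=0$ now forces $w_i=0$. Then $0=\partial_{w_i}\cL=2v_i\sigma'(b_i)\int x\,\dd\ell$ forces $v_i=0$. This proves (i).

At such a point, \eqref{eq:hess} and \eqref{eq:cov} give $\partial_{w_1}^2\cL=0$ and $\partial_{w_1}\partial_{v_1}\cL=2\sigma'(b_1)\int x\,\dd\ell\ne0$. The $(w_1,v_1)$-block of the Hessian has negative determinant, which proves (ii).
\end{proof}

\subsection{Gaussian inputs in higher dimension and gradient flows}

The proof of item (i) below moves the inner biases and the weights of the irrelevant inputs together. Maximum principles were used for Gaussian landscapes in a different way in \cite{PRSZ}, and a confinement result for ReLU networks with non-negative outer weights appears in \cite{ZGBL}.

\begin{proof}[Proof of Corollary~\ref{cor:A}]
(i) Let $(w,u,b,v,c)$ be a local minimizer of $\cL_d$. For $y\in\R^{d-1}$ put $\theta^y=(w,(b_i+\langle u_i,y\rangle)_i,v,c)$. The functions $\cL(\theta^y)$ and $\nabla\cL(\theta^y)$ are continuous in $y$ and grow at most polynomially. Replacing each $(u_i,b_i)$ by $(\sqrt\tau\,u_i,b_i+\langle u_i,a\rangle)$ gives the loss
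\[
\Lambda(a,\tau)=\E\bigl[\cL(\theta^{a+\sqrt\tau Y})\bigr].
\]
This function solves $\Lambda_\tau=\frac12\Delta_a\Lambda$ and has a local minimum at $(0,1)$. By the strong maximum principle \cite[Section~2.3.3]{Evans}, $\Lambda(a,1)=\Lambda(0,1)$ for all small $a$.

The parameters with $\tau=1$ and small $a$ are therefore local minimizers as well. Their derivatives with respect to $(w,b,v,c)$ vanish, that is, $\E[\nabla\cL(\theta^{a+Y})]=0$. Differentiating repeatedly at $a=0$ shows that all Hermite coefficients of $y\mapsto\nabla\cL(\theta^y)$ vanish. Hence every $\theta^y$ is a critical point of $\cL$.

By Theorem~\ref{thm:A}, either $\cL(\theta^y)=0$ for all $y$, in which case we are done, or $w=v=0$ and $c=\int f\,\dd\mu$. In the second case a small change of $w_1$ leaves the loss unchanged and so gives another local minimizer. But there $\partial_{v_1}\cL_d\ne0$, by \eqref{eq:cov} applied to $g(x)=\E[\sigma(w_1x+\langle u_1,Y\rangle+b_1)]$. This is a contradiction.

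(ii) The loss is real-analytic and non-negative. So the flow exists for all positive times, and by \L ojasiewicz's theorem each trajectory either converges to a critical point or diverges to infinity \cite{AMA}. The time-one map is a local diffeomorphism. At a strict saddle its derivative $\exp(-\nabla^2\cL)$ has an eigenvalue larger than $1$. For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to such a fixed point form a null set \cite{Lee}. Theorem~\ref{thm:A} now gives the first claim.

For the second, zero loss on an infinite compact support would imply $\cN^\theta=f$ on $\R$ by analyticity. This is impossible, since $\cN^\theta$ is bounded and $f$ is not.
\end{proof}

\section{Non-global local minima for tanh, softplus, SiLU, and GELU}\label{sec:spurious}

Throughout this section $\sigma$, $f$, and $I$ are as in Theorem~\ref{thm:B}. Lemma~\ref{lem:many} constructs a network with more sign changes than parameters. Proposition~\ref{prop:interp} perturbs it into a non-degenerate interpolant of $f$. Moving the interpolation points then produces the input distribution.

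\subsection{Networks with more sign changes than parameters}

For the logistic function and softplus we use a zero of a Mellin transform. The idea that such zeros obstruct rules of signs goes back to Schoenberg's theory of P\'olya frequency functions \cite{Sch}.

\begin{lemma}[Excess of sign changes]\label{lem:many}
There are $m\in\N$ and a network $B$ of width $m$ with positive inner weights such that $S(B)\ge3m+10$.
\end{lemma}

\begin{proof}
\emph{SiLU and GELU.} The function $\beta(z)=\max\{z,0\}-\sigma(z)$ is continuous, even, and positive for $z\ne0$. It vanishes at $0$ and at infinity. For $q,W>1$ and $A=\sum_{j=1}^{13}q^j$ consider
\[
B(x)=\frac{\beta(1)}2+\sum_{j=1}^{13}\sigma(q^jx)-\frac AW\sigma(Wx)=\frac{\beta(1)}2-\sum_{j=1}^{13}\beta(q^jx)+\frac AW\beta(Wx).
\]
Choose first $q$ and then $W$ large. Then $B$ is negative at $\pm q^{-j}$ and positive at $0$ and at $\pm q^{1/2-j}$, for $1\le j\le13$. So $S(B)\ge52$ with $m=14$.

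\emph{Logistic function and softplus.} Let $\gamma=1$ in the first case and $\gamma=0$ in the second. Put $q=4^{1/9}$, $\delta=\log q$, $\omega=2\pi/\log4$, and
\[
K(x)=\sigma(-x)-(1+q^{-1})\,\sigma(-qx)+q^{-1}\sigma(-q^2x).
\]
This combination annihilates affine functions. Hence $K(0)=0$, and $K$ is odd in the first case and even in the second. It decays exponentially at infinity.

Let $\eta(s)=(1-2^{1-s})\zeta(s)$ be the Dirichlet eta function. The classical formula $\int_0^\infty\sigma(-x)x^{s-1}\dd x=\Gamma(s)\eta(s+1-\gamma)$ for $\operatorname{Re}s>0$ and analytic continuation give
\[
\widehat K(s)=\int_0^\infty K(x)x^{s-1}\dd x=(1-q^{-s})(1-q^{-s-1})\,\Gamma(s)\,\eta(s+1-\gamma),\qquad\operatorname{Re}s>-1.
\]
For integers $n\ne0$ we have $\eta(1+in\omega)=(1-(-1)^n)\zeta(1+in\omega)$. The zeta function has no zero on the line $\operatorname{Re}s=1$, and $q^{-7i\omega}=e^{-14\pi i/9}\ne1$. Therefore
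\begin{equation}\label{eq:mellin}
\widehat K(\gamma\pm2i\omega)=0\qquad\text{and}\qquad\widehat K(\gamma+7i\omega)\ne0.
\end{equation}

The function $\psi(u)=e^{\gamma u}K(e^u)$ decays at least exponentially in both directions. So
\[
P(u)=\sum_{j\in\Z}\cos(4\pi j/9)\,\psi(u+j\delta)
\]
is continuous and has period $9\delta=2\pi/\omega$. Splitting the sum into residue classes modulo $9$ gives
\[
\int_0^{9\delta}P(u)e^{in\omega u}\,\dd u=\widehat K(\gamma+in\omega)\sum_{j=0}^8\cos(4\pi j/9)\,e^{-2\pi inj/9}.
\]
The last sum equals $9/2$ if $n\equiv\pm2\pmod 9$ and $0$ otherwise. By \eqref{eq:mellin}, $P$ is non-zero and orthogonal to all trigonometric polynomials of degree at most $6$. Hence $P$ changes sign at least $14$ times per period (Sturm--Hurwitz). Indeed, a periodic function with at most $12$ sign changes has the sign pattern of such a polynomial.

Fix $14$ points in one period at which $P$ alternates in sign. For $L\in\N$ put
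\[
B(x)=\sum_{j=0}^{9L-1}\cos(4\pi j/9)\,q^{j\gamma}K(q^jx).
\]
Then $e^{\gamma u}B(e^u)$ is the part $0\le j<9L$ of the series for $P(u)$. By the decay of $\psi$ there is $l_0$, independent of $L$, such that this part has the sign of $P$ at the $14$ points shifted by $-9l\delta$, whenever $l_0\le l\le L-l_0$. Since $B$ is odd or even, $S(B)\ge28(L-2l_0)$.

On the other hand $B$ is a network of width $m=9L+2$, and $3m+10=27L+16$. It remains to take $L$ large and to replace $x$ by $-x$.
\end{proof}

\subsection{Non-degenerate interpolation of the target function}

We need the derivatives of the network to be linearly independent on the zeros of the residual. We achieve this by adding two neurons. The second one is placed so far in the tail of $\sigma$ that it acts as an exponential function. We begin with three auxiliary lemmas.

\begin{lemma}[Decay rates]\label{lem:decay}
Let $p_0,p_1,p_2$ be polynomials, not all zero, with $\deg p_l\le l$, and let $g=p_0\sigma+p_1\sigma'+p_2\sigma''$. Let $\epsilon=2$ for GELU and $\epsilon=1$ otherwise. Then $|z|^{-\epsilon}\log|g(z)|$ tends to a negative rational number as $z\to-\infty$.
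\end{lemma}

\begin{proof}
Except for GELU, we have $\sigma(z)=\sum_{j\ge1}c_jz^\iota e^{jz}$ for $z<0$, with $\iota\in\{0,1\}$ and $0<|c_j|\le1$. Thus $g(z)=\sum_jc_jQ(z,j)e^{jz}$ for a polynomial $Q$. Its leading coefficient in $j$ is $z^\iota p_l(z)$, where $l$ is the largest index with $p_l\neq0$. So $Q(\cdot,j)\ne0$ for some least $j\ge1$, and the limit is $-j$.

For GELU let $M=F_0/\phi_0$. Then $g/\phi_0=(p_0z+p_1)M+zp_1+(2-z^2)p_2$. The two polynomials $p_0z+p_1$ and $zp_1+(2-z^2)p_2$ are not both zero, since otherwise $p_0z^2=(2-z^2)p_2$ and all $p_l$ would vanish. As $z\to-\infty$, the Mills ratio has the expansion
\begin{equation}\label{eq:mills}
M(z)\sim-z^{-1}+z^{-3}-3z^{-5}+15z^{-7}-\cdots,
\end{equation}
which may be differentiated termwise. This series diverges, so it is not the expansion of a rational function. Hence $g/\phi_0$ is asymptotic to a non-zero multiple of a power of $z$, and the limit is $-\frac12$.
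\end{proof}

\begin{lemma}[Exponential limits of neurons]\label{lem:limit}
Let $\lambda>0$. Let $E(x)=e^{2\lambda x}$ for the logistic function and softplus, and $E(x)=x^2e^{\lambda x}$ for SiLU and GELU. There is a sequence of affine functions $z=wx+b$ with $w>0$ along which
\begin{enumerate}
\item a multiple of $\sigma(z)$ converges to $e^{\lambda x}$ in $C^1(I)$, and
\item three linear combinations of $\sigma(z)$, $\sigma'(z)$, $x\sigma'(z)$ converge uniformly on $I$ to $e^{\lambda x}$, $xe^{\lambda x}$, and $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
In all cases we let $b\to-\infty$. For the logistic function and softplus take $w=\lambda$. Since $\sigma(z)=e^z+c_2e^{2z}+\cdots$ with $c_2\ne0$, the functions $e^{-b}\sigma(z)$, $e^{-b}x\sigma'(z)$, and $e^{-2b}(\sigma'(z)-\sigma(z))/c_2$ have the required limits.

For SiLU take $w=\lambda$ as well. Up to errors $O(|b|e^b)$ in $C^1(I)$, the three functions in (ii) multiplied by $e^{-b}$ equal $e^{\lambda x}$ times
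\[
\lambda x+b,\qquad\lambda x+b+1,\qquad x(\lambda x+b+1).
\]
The monomials $1,x,x^2$ are combinations of these polynomials with coefficients $O(b^2)$. Both claims follow.

For GELU take $w=\lambda/|b|$, so that $\phi_0(z)/\phi_0(b)\to e^{\lambda x}$ in $C^1(I)$. The three functions span the same space as $\phi_0(z)$ times
\[
\psi_1=-zM(z),\qquad\psi_2=z+M(z),\qquad\psi_3=z^2.
\]
Put $y=z-b$. By \eqref{eq:mills}, the functions $\psi_1$, $\psi_2-b\psi_1$, and $\psi_3-2b\psi_2+b^2\psi_1$ converge to $1$, $y$, and $y^2+1$ in $C^3([-1,1])$. This gives (i), because $\sigma=-\phi_0\psi_1$. It also shows that the span of the $\psi_j$ has a basis $\chi_l(y)=y^l+O(|y|^3)$, $l=0,1,2$, with constants independent of $b$. As $y=wx$ and $w^{-l}\chi_l(wx)\to x^l$, we obtain (ii).
\end{proof}

\begin{lemma}[One exponential makes zeros generic]\label{lem:generic}
Let $r\colon\R\to\R$ be real-analytic with simple zeros $\xi_1,\dots,\xi_n$ that are linearly independent over $\Q$. Let $D\colon\R^n\to\R$ be real-analytic and not identically zero. Then every neighborhood of $\xi$ contains a point $x$ with $D(x)\ne0$ whose coordinates are simple zeros of $r+\varepsilon e^{\lambda\,\cdot}$ for some $\lambda>0$ and $\varepsilon\ne0$.
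\end{lemma}

\begin{proof}
Let $X_j(\cdot,\lambda)$ be the local inverse, with $X_j(0,\lambda)=\xi_j$, of the map $x\mapsto-r(x)e^{-\lambda(x-\xi_j)}$. The derivative of this map at $\xi_j$ does not depend on $\lambda$, and its higher derivatives there are polynomials in $\lambda$. So for each $\lambda$ and small $y\in\R^n$,
\[
D\bigl(X_1(y_1,\lambda),\dots,X_n(y_n,\lambda)\bigr)=\sum_{\alpha\in\N_0^n}D_\alpha(\lambda)\,y^\alpha
\]
with polynomials $D_\alpha$. They are not all zero, because $y\mapsto X(y,\lambda)$ is a local diffeomorphism.

For small $\varepsilon$ the points $X_j(\varepsilon e^{\lambda\xi_j},\lambda)$ are simple zeros of $r+\varepsilon e^{\lambda\,\cdot}$. The value of $D$ at this tuple is
\[
\sum_{p\ge0}\varepsilon^p\sum_{|\alpha|=p}D_\alpha(\lambda)\,e^{\lambda\langle\alpha,\xi\rangle}.
\]
The exponents $\langle\alpha,\xi\rangle$ are pairwise distinct. Hence one of the inner sums is a non-zero exponential polynomial in $\lambda$. Choose $\lambda>0$ at which it does not vanish, and then choose $\varepsilon\ne0$ small.
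\end{proof}

For a parameter $\theta$ of width $k$ write $z_i=w_ix+b_i$, and let $\bg^\theta(x)\in\R^{3k+4}$ be the vector with entries
\begin{equation}\label{eq:g}
1,\qquad\bigl(\sigma(z_i),\,\sigma'(z_i),\,x\sigma'(z_i)\bigr)_{1\le i\le k},\qquad\sigma''(z_1),\ x\sigma''(z_1),\ x^2\sigma''(z_1).
\end{equation}

\begin{proposition}[Non-degenerate interpolation]\label{prop:interp}
There are $k\in\N$ and a parameter $\theta$ of width $k$, with all neurons active and visible, such that $\cN^\theta-f$ has $n=3k+4$ simple zeros $x_1,\dots,x_n$ in the interior of $I$ for which $\bg^\theta(x_1),\dots,\bg^\theta(x_n)$ form a basis of $\R^n$.
\end{proposition}

\begin{proof}
Take $B$ and $m$ from Lemma~\ref{lem:many}, and put $k=m+2$ and $n=3m+10=3k+4$.

\emph{Step 1: A generic network of width $m+1$.} After an increasing affine substitution, $B$ has $n$ sign changes in the interior of $I$. The same holds for $AB-f$ if $A$ is large. After a small change of the outer bias, this residual has $n$ simple zeros there. Append a neuron with $(w,b,v)=(1,0,0)$. On a small ball around the resulting parameter, the $n$ zeros are analytic functions $\xi_1,\dots,\xi_n$ of the parameter.

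Let $e\in\Z^n\setminus\{0\}$. At $v=0$, the derivative of $\langle e,\xi\rangle$ with respect to the new outer weight is
\[
-\sum_{j=1}^n\frac{e_j}{r'(\xi_j)}\,\sigma(w\xi_j+b).
\]
This is not identically zero in $(w,b)$. Otherwise, by analyticity, we could differentiate $l$ times at $w=0$ and use $\sigma^{(l)}\not\equiv0$. This would give $\sum_je_j\xi_j^l/r'(\xi_j)=0$ for all $l\ge0$, contrary to the Vandermonde formula. So the zero set of $\langle e,\xi\rangle$ is a null set.

We may therefore fix a parameter $\theta'$ in the ball with the following properties:
\begin{itemize}
\item $\xi_1,\dots,\xi_n$ are linearly independent over $\Q$;
\item $v_i\ne0$, $w_i>0$, and $w_i^2/w_j^2\notin\Q$ for $i\ne j$;
\item if $f$ is affine, then $\sum_iv_i\ne0$ and $\sum_iv_iw_i\notin\{0,f'(0)\}$;
\item if $f$ is a single neuron, then its pivot differs from all pivots of $\theta'$.
\end{itemize}
From now on $r=\cN^{\theta'}-f$.

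\emph{Step 2: Linear independence.} The $n-3$ entries of $\bg^{\theta'}$ are linearly independent. Indeed, as $x\to-\infty$ the constant stays fixed, while by Lemma~\ref{lem:decay} non-trivial contributions of different neurons decay at different rates. Let $T$ be their span. All its elements are bounded as $x\to-\infty$.

Put $\chi=r^2$ for the logistic function and softplus, and $\chi=x^2r$ for SiLU and GELU. We claim that
\begin{equation}\label{eq:rel}
a_0r+a_1xr+a_2\chi\in T\quad\Longrightarrow\quad a_0=a_1=a_2=0.
\end{equation}
Let first $f$ be affine, so that $r(x)\sim-f'(0)x$ as $x\to-\infty$. For SiLU and GELU the claim follows at once. In the other two cases, $(a_0+a_1x+a_2r)r$ is bounded at $-\infty$, so its first factor tends to zero there. The function $N=\cN^{\theta'}-c$ also tends to zero, and $r-N$ is affine. Hence the first factor equals $a_2N$, and $a_2Nr\in T$.

Now let $x\to+\infty$. For the logistic function, the elements of $T$ are bounded, whereas $Nr$ is unbounded because $\sum v_i\ne0$. For softplus, the elements of $T$ are $O(x)$, whereas $Nr$ grows like $x^2$ because $\sum v_iw_i\notin\{0,f'(0)\}$. So $a_2=0$, and then $a_0=a_1=0$.

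If $f$ is a single logistic neuron, take one of its non-real poles $p$. The real part of $p$ is the pivot of $f$. So the elements of $T$ are holomorphic at $p$, while $r$ has a simple pole there. This forces $a_2=0$ and $a_0+a_1p=0$, and \eqref{eq:rel} follows.

\emph{Step 3: The last neuron.} Let $D(x_1,\dots,x_n)$ be the determinant with rows
\[
\bigl(\bg^{\theta'}(x_j),\ r(x_j),\ x_jr(x_j),\ \chi(x_j)\bigr),\qquad1\le j\le n.
\]
By Step 2 it is not identically zero. Lemma~\ref{lem:generic} provides $\lambda>0$, $\varepsilon\ne0$, and simple zeros $x_j$ of $r+\varepsilon e^{\lambda\,\cdot}$ in the interior of $I$ with $D(x)\ne0$. At these points $r=-\varepsilon e^{\lambda x}$. So the matrix with rows $(\bg^{\theta'}(x_j),e^{\lambda x_j},x_je^{\lambda x_j},E(x_j))$ is invertible.

By Lemma~\ref{lem:limit}(i) we can append a neuron that approximates $\varepsilon e^{\lambda x}$ in $C^1(I)$ as closely as we wish. The simple zeros persist and move arbitrarily little. By Lemma~\ref{lem:limit}(ii), the vectors \eqref{eq:g} at the new zeros still form a basis.
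\end{proof}

\subsection{Non-global local minima at every large width}

The passage from width $k$ to larger widths uses the neuron splitting of Fukumizu and Amari \cite{FA}; see also \cite{PS}. We include the short argument.

\begin{lemma}[Splitting a neuron]\label{lem:split}
Assume Setting~\ref{set} with $\mu$ supported in $I$. Let $\theta$ be a local minimizer of width $k$ for which
\[
\Sigma(\theta)=v_1\int r(x)\,\sigma''(w_1x+b_1)\begin{pmatrix}x^2&x\\x&1\end{pmatrix}\mu(\dd x)
\]
is positive definite, and let $J\in\N$. Replacing the first neuron by $J$ copies with outer weights $v_1/J$ gives a local minimizer of width $k+J-1$ with the same loss.
\end{lemma}

\begin{proof}
Consider a nearby parameter in which the copies have outer weights $\tilde v_j$ and inner parameters $u_j\in\R^2$. Put
\[
\bar v=\sum_j\tilde v_j,\qquad\pi_j=\frac{\tilde v_j}{\bar v},\qquad\bar u=\sum_j\pi_ju_j,\qquad\delta^2=\sum_j\pi_j|u_j-\bar u|^2 .
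\]
Each $\pi_j$ is close to $1/J$. Merging the copies into one neuron $(\bar u,\bar v)$ gives a parameter $\bar\theta$ near $\theta$. In the Taylor expansion of the copies about $\bar u$ the linear terms cancel. So the loss of the nearby parameter is
\[
\cL(\bar\theta)+\sum_j\pi_j\,(u_j-\bar u)^\top\Sigma(\bar\theta)\,(u_j-\bar u)+O(\delta^3).
\]
In a sufficiently small neighborhood this is at least $\cL(\bar\theta)\ge\cL(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Take $k$, $\theta$, and $x_1,\dots,x_n$ from Proposition~\ref{prop:interp}, and put $h_0=k$ and $r=\cN^\theta-f$. The map
\[
(y_1,\dots,y_n)\mapsto\sum_{j=1}^nr(y_j)\,\bg^\theta(y_j)
\]
vanishes at $(x_1,\dots,x_n)$. Its Jacobian there has the columns $r'(x_j)\bg^\theta(x_j)$ and is invertible. So for small $\varepsilon>0$ there are points $y_j$, tending to $x_j$ as $\varepsilon\to0$, at which the map takes the value $\varepsilon(0,\dots,0,v_1,0,v_1)$. Let $\mu$ be the uniform distribution on these points.

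The vanishing of the first $3k+1$ entries gives $\nabla\cL(\theta)=0$. The last three entries show that $\Sigma(\theta)$ is $\varepsilon v_1^2/n$ times the identity matrix. As $\varepsilon\to0$, the Hessian \eqref{eq:hess} tends to
\[
\frac2n\sum_{j=1}^n\nabla_\theta\cN^\theta(x_j)\,\nabla_\theta\cN^\theta(x_j)^\top .
\]
This matrix is positive definite, because the vectors $\bg^\theta(x_j)$ form a basis and all $v_i$ are non-zero. We fix $\varepsilon$ so small that the Hessian is positive definite.

Next approximate $\mu$ weakly by probability measures with smooth strictly positive densities on $I$. The corresponding losses converge in $C^2$ on compact sets, and the matrices $\Sigma$ converge uniformly on compact sets. For a sufficiently good approximation there is therefore a local minimizer near $\theta$ at which both the Hessian and $\Sigma$ are positive definite and all neurons are active and visible.

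For either measure, $\Sigma\neq0$ implies that the loss at the minimizer is positive. Lemma~\ref{lem:split} gives a local minimizer with the same loss at every width $h\ge h_0$, and Lemma~\ref{lem:grad} gives $\inf\cL=0$. This proves (i).

Finally, $\cL$ is real-analytic, and local minimizers of real-analytic functions are Lyapunov stable equilibria of the gradient flow \cite{AK}. Trajectories that start close enough to our minimizer thus remain in a bounded neighborhood on which the loss is at least its value at the minimizer. This proves (ii).
\end{proof}

\end{document}
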